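# A Short Proof of the Negative Cone Characterization of Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosentino, Oberhauser and Abate reduce the support of a discrete measure by means of a three-part theorem that relates cones, their facet normals, and convex combinations with barycenter $0$. We read all three parts off one row-reduced matrix $(I\mid y)$: its rows identify the normals, its columns the cones, and its kernel the convex combinations. The proof needs no lemma and no separating hyperplane, and it gives the normals and the weights explicitly. It also settles a boundary case in which the published statement needs a correction.

## 1 Introduction

A measure with many atoms is often needed only through finitely many of its integrals. A classical result says that most of the atoms can then be discarded.

**Theorem 1** (Tchakaloff [1]). *For a finitely supported probability measure $\mu$ on a set $\mathcal X$ and a map $F:\mathcal X\to\mathbb R^n$, some probability measure $\hat\mu$ carried by at most $n+1$ atoms of $\mu$ satisfies $\int F\,d\hat\mu=\int F\,d\mu$.*

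The randomized algorithms of [2] look for $\hat\mu$ by guessing its atoms and testing the guess. The test is the main theorem of that paper, [2, Theorem 3], restated as Theorem 2 below. We give a shorter proof of it, in which Theorem 1 plays no role.

**Related work.** The proof in [2, Appendix A] consists of four arguments. The first constructs the facet normals from half-spaces and describes the cones by inequalities. The second compares these inequalities with the coordinates in the cone basis. The last two prove the two directions of the barycenter criterion, and both use the comparison.

For points in general position, the barycenter criterion appears earlier in Deza, Huang, Stephen and Terlaky [3, Lemma 3.2]. They prove one direction by rescaling, and the other by a separating hyperplane and a lemma on pointed cones.

The ingredients we use are standard, and we claim none of them as new. Inverting the cone basis and normalizing the coefficients are both done in [2]. That the inverse matrix lists the facet normals is recorded by Ekárt, Németh and Németh [4, Lemma 1], who point to [5]. Reading convexity from the signs of a linear dependence belongs to the theory of positive dependence [6]; see [7] for a formulation with kernels and [8] for its use on random simplices. The matrix $(I\mid y)$ is the tableau of linear programming [9].

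**Contribution.** We show that this one matrix contains the whole theorem. The normals are already rows of the inverse, so they need no separate construction, and the sign comparison needs no computation. The linear dependences form one explicit line, so both directions of the barycenter criterion follow at once, without reference to the normals. The theorem is elementary, and the gain lies in the economy of the argument rather than in a new tool.

**Outline.** Section 2 states and proves the theorem. Section 3 discusses the resulting formulas and the role of the spanning hypothesis, with one supplementary proof deferred to Appendix A.

## 2 Negative cones and a row reduction

**Background.** After subtracting its mean we may assume $\int F\,d\mu=0$. A guess of $n+1$ atoms then succeeds exactly when $0$ is a convex combination of their images $x_1,\dots,x_{n+1}$ under $F$. Throughout, inequalities between vectors are meant entry by entry, and $w$ is a *probability vector* if $w\ge0$ and $\sum_i w_i=1$.

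**Cones, normals and barycenters.** We keep the terminology of [2].

**Definition 1.** The *cone* and the *negative cone* of $\mathbf b=\{x_1,\dots,x_n\}\subset\mathbb R^n$ are
$$
C(\mathbf b):=\Big\{\sum_{i=1}^n\lambda_ix_i:\lambda\ge0\Big\},\qquad
C^-(\mathbf b):=\Big\{\sum_{i=1}^n\lambda_ix_i:\lambda\le0\Big\}.
$$

**Theorem 2** ([2, Theorem 3], with the boundary case made precise). *Let $x_1,\dots,x_{n+1}\in\mathbb R^n$ and suppose that $\mathbf b=\{x_1,\dots,x_n\}$ spans $\mathbb R^n$. Define the matrix $A$ by $Ax_i=e_i$ for $i\le n$. Let $H$ be the $n\times n$ matrix whose $i$th row is the unit vector $h_i$ with $\langle h_i,x_i\rangle<0$ and $\langle h_i,x_j\rangle=0$ for all $j\le n$, $j\ne i$. Then:*

1. *$C(\mathbf b)=\{c:Hc\le0\}$ and $C^-(\mathbf b)=\{c:Hc\ge0\}$.*
2. *For every $c\in\mathbb R^n$, we have $Ac\ge0\iff Hc\le0$, and $Ac\le0\iff Hc\ge0$.*
3. *A probability vector $w$ with $\sum_{i=1}^{n+1}w_ix_i=0$ exists if and only if $x_{n+1}\in C^-(\mathbf b)$. It is then unique, and all its entries are positive if and only if $x_{n+1}$ lies in the interior of $C^-(\mathbf b)$.*

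*Proof.* Since $\mathbf b$ is a basis, $A$ exists and is invertible. With $y:=Ax_{n+1}$,
$$
A\,(x_1\ \cdots\ x_n\mid x_{n+1})=(I\mid y).\tag{1}
$$

*Rows.* By (1), the $i$th row $a_i$ of $A$ satisfies $\langle a_i,x_j\rangle=\delta_{ij}$ for $j\le n$. A vector is determined by its inner products with a basis, so the conditions on $h_i$ say exactly that it is a negative multiple of $a_i$ of length one. Thus $h_i=-a_i/\|a_i\|$, which gives item 2.

*Columns.* By (1), $A$ sends $\sum_{i\le n}\lambda_ix_i$ to $\lambda$. Thus $C(\mathbf b)=\{c:Ac\ge0\}$ and $C^-(\mathbf b)=\{c:Ac\le0\}$, and item 1 is a restatement of item 2.

*Kernel.* By (1), the solutions of $\sum_{i\le n+1}w_ix_i=0$ form the kernel of $(I\mid y)$, which is the line spanned by $v:=(-y,1)$. Since $v_{n+1}=1$, only a positive multiple of $v$ can be a probability vector. So the line contains a probability vector exactly when $y\le0$, that is, when $x_{n+1}\in C^-(\mathbf b)$, and this vector is $v/\sum_iv_i$. Its entries are all positive exactly when $Ax_{n+1}<0$. As $A$ is a homeomorphism, this condition describes the interior of $C^-(\mathbf b)$. This gives item 3. $\square$

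**Remark 1** (The boundary of the cone). In [2], item 3 is printed with $w_i>0$ and the closed cone $C^-(\mathbf b)$. If every weight is meant to be positive, the "if" direction is false. For $n=2$ and $(x_1,x_2,x_3)=(e_1,e_2,-e_1)$ we have $x_3\in C^-(\mathbf b)$, but the only weights are $(\tfrac12,0,\tfrac12)$.

The argument in [2] shows that positive weights imply membership in the cone, and that membership implies non-negative weights. Theorem 2 contains both implications and gives the exact criterion for each kind of weights. The application to measure reduction is unaffected, since an atom of weight zero can be dropped.

## 3 Explicit formulas and dependent bases

**Complexity.** The proof has produced the following formulas.

**Corollary 1.** *In the setting of Theorem 2, the rows of $A$ and $H$ are related by*
$$
h_i=-\frac{a_i}{\|a_i\|},\qquad a_i=\frac{h_i}{\langle h_i,x_i\rangle}.
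$$
*If $y=Ax_{n+1}\le0$, the weights in item 3 are*
$$
w=\frac{(-y_1,\dots,-y_n,1)}{1-y_1-\dots-y_n}.
$$

Hence, given $\mathbf b$, either of $A$ and $H$ is obtained from the other in $O(n^2)$ operations. Once a point has passed the test $y\le0$, its weights cost a further $O(n)$ operations.

**Dependent bases.** If $\mathbf b$ does not span, the matrix $A$ is undefined. The barycenter criterion still makes sense, and one can say exactly when it remains true.

**Proposition 1.** *Let $\mathbf b$ be any set of $n$ points in $\mathbb R^n$. The equivalence*
$$
0\in\operatorname{Conv}(\mathbf b\cup\{z\})\iff z\in C^-(\mathbf b)\tag{2}
$$
*holds for every $z\in\mathbb R^n$ if and only if $0\notin\operatorname{Conv}(\mathbf b)$.*

So the criterion can fail only when $\mathbf b$ already carries a reduced measure.

## 4 Summary

Multiplying by the inverse of the cone basis turns the $n+1$ points into the matrix $(I\mid y)$. The three parts of the negative cone characterization are then statements about its rows, its columns and its kernel. The same reading gives the normals and the weights, and it distinguishes non-negative from positive weights.

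## A Properties of dependent bases

**Proof of Proposition 1.** Write $\mathbf b=\{x_1,\dots,x_n\}$ and consider the non-zero vectors $w\ge0$ with
$$
\sum_{i\le n}w_ix_i+w_{n+1}z=0.
$$
The left side of (2) says that one of them has $\sum_iw_i=1$. The right side says that one of them has $w_{n+1}=1$.

Suppose that $0\notin\operatorname{Conv}(\mathbf b)$. Then every such $w$ has $w_{n+1}>0$, since otherwise dividing by $\sum_iw_i$ would express $0$ as a convex combination of $\mathbf b$. So $w$ can be rescaled to either normalization, and (2) holds.

Suppose instead that $0\in\operatorname{Conv}(\mathbf b)$. Then the $n$ points of $\mathbf b$ are linearly dependent, so some $z\in\mathbb R^n$ lies outside their span. For this $z$ the left side of (2) is true and the right side is false. $\square$
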